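\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\UU{\mathbb{U}}
\def\dd{\mathrm{d}}

\begin{document}
\title{Poisson Source Localization on the Plane.\\ A Pathwise Proof in the Smooth Case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on the plane is to be located from the Poisson processes recorded by
$k$ detectors. For smooth signals of large intensity, Chernoyarov and
Kutoyants proved that the maximum likelihood and Bayesian estimators are
uniformly consistent, asymptotically normal and asymptotically efficient, and
that all their moments converge. We give a short elementary proof of this
theorem. One integration by parts places the likelihood ratio between two
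Gaussian curves, for every realization and on the whole parameter set. The
errors of both estimators are then controlled by a single explicit random
variable. Neither weak convergence of random fields nor large deviation
inequalities are needed.
\end{abstract}

\noindent\textbf{Key words}: Poisson process, source localization, maximum
likelihood estimator, Bayesian estimator, convergence of moments, pathwise
bounds.

\section{Introduction}

A source at an unknown point $\vartheta_0$ of a bounded convex set
$\Theta\subset\RR^2$ with nonempty interior is switched on at time $0$. Its
signal travels with known speed $\nu>0$ to detectors at known points
$\vartheta_1,\ldots,\vartheta_k$. The data $X^n=(X_1,\ldots,X_k)$ are
independent Poisson processes on $[0,T]$ with intensities
\[
n\lambda_j\bigl(t-\tau_j(\vartheta_0)\bigr)+n\lambda_0,\qquad
\tau_j(\vartheta)=\nu^{-1}\|\vartheta_j-\vartheta\| .
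\]
The noise level $\lambda_0>0$ and the signal shapes $\lambda_j(\cdot)$ are
known, $\lambda_j(t)=0$ for $t\le0$, and $n\to\infty$. With
$f_j=\ln(1+\lambda_j/\lambda_0)$, the log-likelihood is
\begin{equation}\label{lik}
\ln L(\vartheta,X^n)=\sum_{j=1}^k\int_0^T f_j(t-\tau_j(\vartheta))\,\dd X_j(t)
-n\sum_{j=1}^k\int_0^T\lambda_j(t-\tau_j(\vartheta))\,\dd t .
\end{equation}
The maximum likelihood estimator (MLE) $\hat\vartheta_n$ is any measurable
maximizer of $L$ on the closure $\overline\Theta$. Since $L$ is continuous,
this includes the maximizers on $\Theta$ whenever they exist. The Bayesian
estimator (BE) is
\[
\tilde\vartheta_n=\frac{\int_\Theta\vartheta\,p(\vartheta)L(\vartheta,X^n)\,\dd\vartheta}
{\int_\Theta p(\vartheta)L(\vartheta,X^n)\,\dd\vartheta},
\]
where $p$ is a positive continuous probability density on $\Theta$. It may
tend to zero or to infinity at the boundary.

The asymptotic behavior of these estimators for smooth $\lambda_j$ is
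described by Chernoyarov and Kutoyants \cite[Theorem~1]{CK}. Signals with a
cusp or a jump are treated in \cite{CDK} and \cite{FKT}. The proof in
\cite{CK} checks local asymptotic normality, a fourth moment bound on the
increments of the likelihood ratio field, and a bound on its Hellinger
integral. It then applies Theorems 1.10.1 and 1.10.2 of Ibragimov and
Khasminskii \cite{IH}. Much of the work lies in these two theorems, which turn
the three estimates into convergence of the field and tail bounds for the
estimators. The later study of two sources \cite{CDFK} takes the same route,
through \cite{Kut98}. Among general methods, Yoshida's simplified
quasi-likelihood analysis \cite{Y21} covers both estimators, and rests on the
polynomial large deviation inequality of \cite{Y11}. Barnes and Dytso
\cite{BD} obtain the convergence of moments directly for the MLE of a scalar
parameter in an i.i.d.\ model. They use a covering argument, concentration
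inequalities and a Lipschitz condition on the second derivative.

Our contribution is a proof of the theorem of \cite{CK} that needs none of
these tools. The only fact it uses about the law of a Poisson process is the
formula for its Laplace functional. The likelihood ratio is studied one
realization at a time, by calculus.

The ingredients have precedents. Controlling an estimator by a norm of the
centered empirical distribution function, through integration by parts, is
familiar from the differential approach to statistical functionals; see Boos
and Serfling \cite{BS}. Bracketing the log-likelihood by two quadratic
functions, locally and with high probability, is the basis of Spokoiny's
theory \cite{Sp}. Our bracket is cruder, but it is global and has no
exceptional event. Jensen's inequality under the posterior is a standard step
in bounding the moments of a BE (see \cite{Y21}), and the passage to the limit
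in the posterior is Laplace's method, as in \cite{BY}. The linearization of
the squared distances in Lemma~\ref{L2} is the one used in Section~3 of
\cite{CK} to construct a least squares estimator.

\section{Main result}

Let $\alpha_j$ and $\beta_j$ be the infimum and the supremum of $\tau_j$ on
$\Theta$. As in \cite{CK}, we assume that $\beta_j<T$ and that $\lambda_j$ is
defined on $[-\beta_j,T-\alpha_j]$. At a point $\vartheta$ different from the
detectors, the Fisher information is $n\II(\vartheta)$, where
\[
\II(\vartheta)=\sum_{j=1}^k
\frac{(\vartheta_j-\vartheta)(\vartheta_j-\vartheta)^\top}{\nu^2\|\vartheta_j-\vartheta\|^2}
\int_{\tau_j(\vartheta)}^T
\frac{\lambda_j'(t-\tau_j(\vartheta))^2}{\lambda_j(t-\tau_j(\vartheta))+\lambda_0}\,\dd t .
\]
We keep the conditions $\mathscr R$ of \cite{CK}.
\begin{description}
\item[$\mathscr R_1$.] {\it Each $\lambda_j$ vanishes on $[-\beta_j,0]$ and is
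positive on $(0,T-\alpha_j]$.}
\item[$\mathscr R_2$.] {\it Each $\lambda_j$ is of class $C^2$ on
$[-\beta_j,T-\alpha_j]$.}
\item[$\mathscr R_3$.] {\it The smallest eigenvalue of $\II(\vartheta)$ is
bounded away from zero.}
\item[$\mathscr R_4$.] {\it Some three detectors, say
$\vartheta_1,\vartheta_2,\vartheta_3$, are not collinear.}
\end{description}

Write $\Theta_\circ$ for the interior of $\Theta$ with the detectors removed,
so that $\Theta_\circ=\Theta$ when $\Theta$ is open and contains no detector.
The limit law ${\cal N}(0,\II(\vartheta_0)^{-1})$ can only be asserted for
$\vartheta_0\in\Theta_\circ$. Indeed, $\II$ is undefined at a detector, and at
a boundary point both estimators stay on one side of a supporting line.

An estimator $\bar\vartheta_n$ is {\it asymptotically efficient} if it attains
the H\'ajek--Le Cam lower bound \cite[Theorem~2.12.1]{IH}, that is, if for all
$\vartheta_0\in\Theta_\circ$
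\begin{equation}\label{eff}
\lim_{\delta\to0}\lim_{n\to\infty}\sup_{\|\vartheta-\vartheta_0\|\le\delta}
n\,\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2=\Ex_{\vartheta_0}\|\zeta\|^2,
\qquad \zeta\sim{\cal N}\bigl(0,\II(\vartheta_0)^{-1}\bigr).
\end{equation}
(The sign $\ge\delta$ under this supremum in the arXiv text of \cite{CK} is a
misprint.)

\begin{theorem}[Chernoyarov and Kutoyants]\label{T1}
Assume $\mathscr R$, and let $\bar\vartheta_n$ be either the MLE or the BE.
Then $\bar\vartheta_n$ is uniformly consistent:
\begin{equation}\label{cons}
\sup_{\vartheta_0\in\Theta}\Ex_{\vartheta_0}\|\bar\vartheta_n-\vartheta_0\|^2\longrightarrow0 .
\end{equation}
Uniformly for $\vartheta_0$ in compact subsets of $\Theta_\circ$, and for
every $r>0$,
\begin{equation}\label{norm}
\sqrt n\,(\bar\vartheta_n-\vartheta_0)\Longrightarrow\zeta,\qquad
n^{r/2}\,\Ex_{\vartheta_0}\|\bar\vartheta_n-\vartheta_0\|^r\longrightarrow
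\Ex_{\vartheta_0}\|\zeta\|^r .
\end{equation}
Moreover, $\bar\vartheta_n$ is asymptotically efficient.
\end{theorem}

\noindent{\bf Proof.} Put
\[
Z_n(u)=\frac{L(\vartheta_0+u/\sqrt n,X^n)}{L(\vartheta_0,X^n)},\qquad
u\in\UU_n=\sqrt n\,(\overline\Theta-\vartheta_0).
\]
Extend $Z_n$ and $p$ by zero to the whole plane, and let
$p_n(u)=p(\vartheta_0+u/\sqrt n)$. Then $\hat u_n=\sqrt
n(\hat\vartheta_n-\vartheta_0)$ maximizes $Z_n$, and $\tilde u_n=\sqrt
n(\tilde\vartheta_n-\vartheta_0)$ is the mean of the density proportional to
$Z_np_n$. We write $\bar u_n$ for either of them.

To obtain uniformity we let the true value depend on $n$. The notation
$\vartheta_0\to\vartheta_*$ means that $\vartheta_0=\vartheta_{0,n}$ converges
to a point $\vartheta_*\in\Theta_\circ$, and in this case
$\II=\II(\vartheta_*)$. Positive constants $a,b,c,C$ do not depend on $n$,
$u$, the parameter values or the realization; $c$ and $C$ may change from line
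to line.

We shall define a random variable $\eta_n\ge0$ and, when
$\vartheta_0\to\vartheta_*$, a random vector $\Delta_n$ with $\|\Delta_n\|\le
C\eta_n$. They have the following properties, proved in Lemmas
\ref{L1}--\ref{L3}.
\begin{description}
\item[(A)] For every $r>0$, $\sup_{n,\vartheta_0}\Ex_{\vartheta_0}\eta_n^r<\infty$.
If $\vartheta_0\to\vartheta_*$, then $\Delta_n\Longrightarrow{\cal N}(0,\II)$.
\item[(B)] There are $b\ge a>0$ such that, for every realization and all
$u\in\UU_n$,
\[
-b\eta_n^2-b\|u\|^2\le\ln Z_n(u)\le b\eta_n^2-2a\|u\|^2 .
\]
\item[(C)] Let $\vartheta_0\to\vartheta_*$. For each $n$ in a subsequence fix
one realization, and suppose that the numbers $\eta_n$ are bounded and that
$\Delta_n\to\Delta\in\RR^2$. Then $u_n\to u$ implies
\[
Z_n(u_n)\longrightarrow Z(u)=\exp\bigl\{\langle u,\Delta\rangle-\tfrac12u^\top\II u\bigr\}.
\]
\end{description}
We first deduce the theorem from these properties.

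\medskip\noindent{\it Bounds on the errors.} For the MLE, $Z_n(\hat u_n)\ge
Z_n(0)=1$. For the BE, Jensen's inequality and (B) give
\[
e^{a\|\tilde u_n\|^2}\le\frac{\int e^{a\|u\|^2}Z_np_n\,\dd u}{\int Z_np_n\,\dd u}
\le e^{2b\eta_n^2}\,Q_n,\qquad
Q_n=\frac{\int e^{-a\|u\|^2}p_n\,\dd u}{\int e^{-b\|u\|^2}p_n\,\dd u}.
\]
The number $Q_n$ is not random. Hence, for every realization,
\begin{equation}\label{err}
2a\|\hat u_n\|^2\le b\eta_n^2,\qquad a\|\tilde u_n\|^2\le2b\eta_n^2+\ln Q_n .
\end{equation}

\medskip\noindent{\it Consistency.} For the MLE, \eqref{cons} follows from
\eqref{err} and (A). For the BE, fix $\delta>0$. The prior mass of a disc of
radius $\delta$ is a continuous function of its center. It is positive on
$\overline\Theta$, because the interior of the convex set $\Theta$ is dense in
$\overline\Theta$. Let $m(\delta)>0$ be its minimum there. The numerator of
$Q_n$ is at most $\int p_n\,\dd u=n$, and the denominator is at least
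$n\,m(\delta)e^{-bn\delta^2}$. So $\ln Q_n\le bn\delta^2-\ln m(\delta)$, and
the upper limit of the left side of \eqref{cons} is at most $b\delta^2/a$.
Now let $\delta\to0$.

\medskip\noindent{\it Moments.} From now on $\vartheta_0\to\vartheta_*$. If
$\psi_n\to\psi$ pointwise and $|\psi_n(u)|\le Ke^{-a\|u\|^2}$ for some $K$, then
\begin{equation}\label{lap}
\int\psi_np_n\,\dd u\longrightarrow p(\vartheta_*)\int\psi\,\dd u .
\end{equation}
Indeed, $p$ is continuous at $\vartheta_*$, so for small $\delta$ dominated
convergence applies on $\|u\|\le\delta\sqrt n$. The rest of the integral is at
most $Kne^{-an\delta^2}$ in absolute value. In particular $Q_n\to b/a$, and
\eqref{err} and (A) yield
\begin{equation}\label{mom}
\sup_n\Ex_{\vartheta_0}\|\bar u_n\|^r<\infty\qquad\text{for all }r>0 .
\end{equation}

\medskip\noindent{\it The limit law.} Fix $M,\varepsilon>0$. We claim that for
all large $n$,
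\begin{equation}\label{lin}
\|\bar u_n-\II^{-1}\Delta_n\|\le\varepsilon\quad\text{for every realization with }\eta_n\le M .
\end{equation}
If not, choose a realization violating \eqref{lin} for each $n$ in a
subsequence. The vectors $\Delta_n$ and $\hat u_n$ are bounded, so we may
assume that $\Delta_n\to\Delta$ and $\hat u_n\to v$. The function $Z$ in (C)
is proportional to a Gaussian density with mode and mean $\II^{-1}\Delta$.
Passing to the limit in $Z_n(\hat u_n)\ge Z_n(u)$ gives $Z(v)\ge Z(u)$ for all
$u$, so $\hat u_n\to\II^{-1}\Delta$. By (B) and (C), we can apply \eqref{lap}
to $Z_n(u)$ and to the coordinates of $uZ_n(u)$. Thus
\[
\tilde u_n\longrightarrow\frac{\int uZ(u)\,\dd u}{\int Z(u)\,\dd u}=\II^{-1}\Delta .
\]
For either estimator this contradicts the choice of the realizations, and
\eqref{lin} is proved.

Since $\Pb_{\vartheta_0}(\eta_n>M)\le C/M$ and $M$ is arbitrary, $\bar
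u_n-\II^{-1}\Delta_n\to0$ in probability. By (A), $\bar
u_n\Longrightarrow{\cal N}(0,\II^{-1})$.

\medskip\noindent{\it Uniformity and efficiency.} Let $w$ be a continuous
function of at most polynomial growth, and let $H(\vartheta)$ be its mean
under ${\cal N}(0,\II(\vartheta)^{-1})$. The matrix $\II(\cdot)$, and hence
$H$, is continuous on $\Theta_\circ$. By \eqref{mom} the variables $w(\bar
u_n)$ are uniformly integrable, so
\[
\Ex_{\vartheta_0}w(\bar u_n)-H(\vartheta_0)\longrightarrow0
\qquad\text{whenever }\vartheta_0\to\vartheta_* .
\]
Every sequence in a compact subset of $\Theta_\circ$ has a convergent
subsequence, so this convergence is uniform on such subsets. Bounded $w$ and
$w(u)=\|u\|^r$ give \eqref{norm}. For $w(u)=\|u\|^2$ and small $\delta$, the
inner limit in \eqref{eff} therefore equals
$\sup_{\|\vartheta-\vartheta_0\|\le\delta}H(\vartheta)$. This tends to
$H(\vartheta_0)=\Ex_{\vartheta_0}\|\zeta\|^2$ as $\delta\to0$.

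\bigskip

It remains to define $\eta_n$ and $\Delta_n$ and to verify (A)--(C). For a
family $g=(g_1,\ldots,g_k)$ of bounded measurable functions on $[0,T]$, write
\[
\int g=\sum_{j=1}^k\int_0^Tg_j(t)\,\dd t,\qquad |g|_0=\sup_{j,t}|g_j(t)|,
\]
and $|g|_1=|g|_0+|g'|_0$ if $g$ is of class $C^1$. Products and exponentials
are taken separately for each $j$. Let $F_\vartheta$ be the family
$f_j(t-\tau_j(\vartheta))$ and let $\mu_\vartheta=\lambda_0e^{F_\vartheta}$.
The observed intensities are $n\mu_{\vartheta_0}$, and
$\lambda_0\le\mu_\vartheta\le C$. Define
\begin{gather*}
W_{j,n}(t)=\frac1{\sqrt n}\Bigl(X_j(t)-n\int_0^t\mu_{\vartheta_0,j}(s)\,\dd s\Bigr),\qquad
W_n(g)=\sum_{j=1}^k\int_0^Tg_j\,\dd W_{j,n},\\
\Psi_n(g)=n\int\Bigl(e^{g/\sqrt n}-1-\frac g{\sqrt n}\Bigr)\mu_{\vartheta_0}.
\end{gather*}
Then \eqref{lik} becomes
\begin{equation}\label{dec}
\ln Z_n(u)=W_n(g_{n,u})-\Psi_n(g_{n,u}),\qquad
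g_{n,u}=\sqrt n\,\bigl(F_{\vartheta_0+u/\sqrt n}-F_{\vartheta_0}\bigr).
\end{equation}
We need one estimate for each term. For $g$ of class $C^1$, integration by
parts gives $\int_0^Tg_j\,\dd W_{j,n}=g_j(T)W_{j,n}(T)-\int_0^Tg_j'W_{j,n}\,\dd t$.
Therefore
\begin{equation}\label{ibp}
|W_n(g)|\le\eta_n|g|_1,\qquad\text{where}\quad
\eta_n=\sum_{j=1}^k\Bigl(|W_{j,n}(T)|+\int_0^T|W_{j,n}(t)|\,\dd t\Bigr).
\end{equation}
Since $e^x-1-x=\frac12x^2e^y$ for some $y$ between $0$ and $x$, we also have
\begin{equation}\label{tay}
e^{-|g|_0/\sqrt n}\int g^2\mu_{\vartheta_0}\le2\Psi_n(g)\le
e^{|g|_0/\sqrt n}\int g^2\mu_{\vartheta_0}.
\end{equation}
For $\vartheta\in\Theta_\circ$, the gradient $\dot F_\vartheta$ of
$F_\vartheta$ with respect to $\vartheta$ satisfies
\[
\dot F_{\vartheta,j}(t)=f_j'(t-\tau_j(\vartheta))\,
\frac{\vartheta_j-\vartheta}{\nu\|\vartheta_j-\vartheta\|},\qquad
\int\langle v,\dot F_\vartheta\rangle^2\mu_\vartheta=v^\top\II(\vartheta)v,\quad v\in\RR^2 .
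\]
When $\vartheta_0\to\vartheta_*$, we define $\Delta_n$ by $\langle
v,\Delta_n\rangle=W_n(\langle v,\dot F_{\vartheta_*}\rangle)$. By \eqref{ibp}
and $\mathscr R_2$, $\|\Delta_n\|\le C\eta_n$.

\begin{lemma}\label{L1}
The variables $\eta_n$ and $\Delta_n$ satisfy {\rm(A)}.
\end{lemma}
{\bf Proof.} A Poisson process $X$ on $[0,T]$ with bounded intensity $\ell$
satisfies $\Ex\exp\int_0^Th\,\dd X=\exp\int_0^T(e^h-1)\ell\,\dd t$ for every
bounded measurable $h$ \cite[Section~3.2]{Ki}. By independence of the detectors,
\[
\Ex_{\vartheta_0}e^{W_n(g)}=e^{\Psi_n(g)} .
\]
Take $g_j=\pm\mathbf 1_{[0,t]}$ and the other components zero. By \eqref{tay},
$\Ex_{\vartheta_0}e^{\pm W_{j,n}(t)}\le C$ for all $t$. So each moment of
$W_{j,n}(t)$ is bounded uniformly in $n$, $\vartheta_0$ and $t$, and
Minkowski's inequality bounds the moments of $\eta_n$.

Next take $g=\langle v,\dot F_{\vartheta_*}\rangle$. Since
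$\mu_{\vartheta_0}\to\mu_{\vartheta_*}$ uniformly, \eqref{tay} gives
$\Ex_{\vartheta_0}e^{\langle v,\Delta_n\rangle}\to e^{v^\top\II v/2}$ for all
$v\in\RR^2$. Convergence of the moment generating functions implies
$\Delta_n\Longrightarrow{\cal N}(0,\II)$. \hfill$\square$

\begin{lemma}\label{L2}
The likelihood ratio satisfies the bounds {\rm(B)}.
\end{lemma}
{\bf Proof.} We show first that for all $\vartheta,\vartheta_0\in\overline\Theta$
the difference $h=F_\vartheta-F_{\vartheta_0}$ satisfies
\begin{equation}\label{bilip}
|h|_1\le C\|\vartheta-\vartheta_0\|,\qquad\int h^2\ge c\|\vartheta-\vartheta_0\|^2 .
\end{equation}
The first inequality holds because $f_j$, $f_j'$ and $\tau_j$ are Lipschitz.
For the second, note that $f_j$ vanishes on $[-\beta_j,0]$ and has a positive
minimum on $[T-\beta_j,T-\alpha_j]$, by $\mathscr R_1$ and $\beta_j<T$. Hence
\[
\Bigl|\int_0^Th_j(t)\,\dd t\Bigr|
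=\Bigl|\int_{T-\tau_j(\vartheta_0)}^{T-\tau_j(\vartheta)}f_j(s)\,\dd s\Bigr|
\ge c\,|\tau_j(\vartheta)-\tau_j(\vartheta_0)| .
\]
The numbers
\[
d_j=\nu^2\bigl(\tau_j(\vartheta)^2-\tau_j(\vartheta_0)^2\bigr)
=\|\vartheta\|^2-\|\vartheta_0\|^2-2\langle\vartheta-\vartheta_0,\vartheta_j\rangle
\]
satisfy $|d_j|\le2\nu^2T|\tau_j(\vartheta)-\tau_j(\vartheta_0)|$ and
$d_1-d_j=2\langle\vartheta-\vartheta_0,\vartheta_j-\vartheta_1\rangle$. By
$\mathscr R_4$, the vectors $\vartheta_2-\vartheta_1$ and
$\vartheta_3-\vartheta_1$ form a basis of the plane. Therefore
\[
\|\vartheta-\vartheta_0\|\le C\max_j|d_j|\le C\max_j\Bigl|\int_0^Th_j(t)\,\dd t\Bigr| ,
\]
and the Cauchy--Schwarz inequality completes the proof of \eqref{bilip}.

Now let $u\in\UU_n$. By \eqref{bilip}, $|g_{n,u}|_1\le C\|u\|$ and $\int
g_{n,u}^2\ge c\|u\|^2$. Also $|g_{n,u}|_0/\sqrt n\le C$, since $\Theta$ is
bounded. So \eqref{tay} and \eqref{ibp} give
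\[
c\|u\|^2\le\Psi_n(g_{n,u})\le C\|u\|^2,\qquad
|W_n(g_{n,u})|\le C\eta_n\|u\|\le\frac c2\|u\|^2+\frac{C^2}{2c}\eta_n^2 .
\]
Inserting these in \eqref{dec}, we get (B) with $a=c/4$ and $b$ large enough.
\hfill$\square$

\begin{lemma}\label{L3}
The likelihood ratio has the convergence property {\rm(C)}.
\end{lemma}
{\bf Proof.} For large $n$ the segment from $\vartheta_0$ to
$\vartheta_0+u_n/\sqrt n$ lies in a fixed closed disc $D\subset\Theta_\circ$
centered at $\vartheta_*$, and
\[
g_{n,u_n}=\int_0^1\bigl\langle u_n,\dot F_{\vartheta_0+su_n/\sqrt n}\bigr\rangle\,\dd s .
\]
By $\mathscr R_2$, the function $\dot F_\vartheta(t)$ and its derivative in
$t$ are uniformly continuous on $D\times[0,T]$. Hence
$|g_{n,u_n}-\langle u,\dot F_{\vartheta_*}\rangle|_1\to0$. As the numbers
$\eta_n$ are bounded, \eqref{ibp} gives $W_n(g_{n,u_n})-\langle
u,\Delta_n\rangle\to0$. By \eqref{tay}, $\Psi_n(g_{n,u_n})\to\frac12u^\top\II
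u$. Now (C) follows from \eqref{dec}. \hfill$\square$

\bigskip
This completes the proof of Theorem~\ref{T1}.

\section{Discussion}

The simplification comes from \eqref{ibp}. It bounds the random part of the
log-likelihood at all parameter values at once, by a variable whose moments
are controlled by those of single Poisson counts. This removes the need for
increment estimates and tightness of the field. The upper bound in (B) takes
the place of the large deviation inequalities, and the lower bound controls
the denominator of the BE. In addition, \eqref{bilip} is proved for all pairs
of points together, without separating near points from distant ones.

The argument gives a little more than the theorem. By \eqref{err} and (A),
$\Ex_{\vartheta_0}\|\hat\vartheta_n-\vartheta_0\|^r\le C_rn^{-r/2}$ for all
$n$ and all $\vartheta_0\in\Theta$, including boundary points and detector
positions. Condition $\mathscr R_3$ can be dropped. We used it only to invert
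$\II(\vartheta_0)$ for $\vartheta_0\in\Theta_\circ$, and taking
$\vartheta=\vartheta_0+sv$ with $s\to0$ in \eqref{bilip} already gives
$v^\top\II(\vartheta_0)v\ge c\lambda_0\|v\|^2$.

The proof does rely on the smoothness in $\mathscr R_2$: one derivative of the
signal is spent on the parameter and one on the integration by parts. It does
not apply to the cusp and change-point models of \cite{CDK,FKT}, which the
more general method of \cite{IH} also covers.

\end{document}
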